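\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Val}{Val}

\title{Recovering finite state Markov games with stopping from the dynamic programming principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study families of operators on the payoff vectors of a finite state space that preserve order, are nonexpansive in the maximum norm, are continuous in time and obey the dynamic programming principle. No differentiability, convexity or bound on rates is assumed. Suppose that such a family has no instantaneous transitions. We prove that, after a change of time and a time-dependent shift of payoffs, it is governed by a Zachrisson equation with unilateral constraints and is exactly the value of a zero-sum Markov game with control and stopping. The game has one extra absorbing state and possibly noncompact control sets. For semigroups, measurability in time suffices, no change of variables is needed, and instantaneous transitions are allowed if the terminal payoff is compatible with them. We also characterize the limits of values of finite games with one-side stopping. Finally, on a bounded set of terminal payoffs, a discrete-time game whose values change little from stage to stage is close to a continuous-time game on the same states, uniformly in the number of stages.

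\medskip
\noindent\textbf{MSC:} 91A15, 91A25, 60J27, 60G40, 47H20.
\end{abstract}

\section{Introduction}

A zero-sum game on a continuous-time Markov chain is usually specified by listing what the players may do. They select transition rates~\cite{Zachrisson}, stopping times~\cite{Dynkin}, or both~\cite{Averboukh,PalSaha}. From these data one derives the dynamic programming principle and then a Bellman equation. For finite state games in which only the minimizer can stop, Averboukh~\cite{Averboukh} showed that this equation is a system of ODEs with unilateral constraints, which he named after Zachrisson. Games with stopping and unbounded rates are treated in~\cite{GuoZheng,Unbounded}. The motivation of~\cite{Averboukh} is the approximation of differential games with minimal cost~\cite{Averboukh2021}. The basic requirements on a finite state model used in this way are monotonicity and time consistency. This raises the converse question. Does every monotone and time-consistent finite state model come from a game with controlled rates and stopping?

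We describe such a model by operators $W_{s,t}:\rd\to\rd$, $0\leq s\leq t\leq T$. The number $W_{s,t}[x]_i$ is the worth, at time $s$ in state $i$, of the payoff vector $x$ due at time $t$. The dynamic programming principle reads
\[W_{r,t}=W_{r,s}\circ W_{s,t},\qquad r\leq s\leq t.\]

For linear operators this is the Chapman--Kolmogorov equation, and the answer is classical. Doeblin~\cite{Doeblin} described the time-homogeneous solutions. Goodman~\cite{Goodman} proved that a continuous nonhomogeneous finite chain has transition rates once time is measured by the logarithm of the determinant. Johansen~\cite{Johansen} related such chains to products of stochastic matrices close to the identity. The nonlinear representation theorems known to us assume some regularity from the outset. The axiomatic derivations of Hamilton--Jacobi equations~\cite{AGLM,Biton} include a regularity axiom. The representations of nonlinear expectations by backward equations~\cite{CHMP,Cohen} assume domination, which here amounts to a bound on the rates. The finite state theory of~\cite{Nendel} concerns convex semigroups with a generator. Generators of time-homogeneous contraction semigroups in finite-dimensional spaces are studied in~\cite{CL}.

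We answer the question without such assumptions. If the family is continuous and has no instantaneous transitions, the stopping payoffs can be read off the operators $W_{t,t}$. We then construct a clock and a shift of payoffs in which the family obeys a Zachrisson equation with unilateral constraints. This is a nonlinear version of Goodman's theorem. The clock is obtained by enclosing the increments of all trajectories between those of two particular ones. Conversely, every Hamiltonian of the resulting class arises from a family, up to its values at discontinuities. Next, we construct a Markov game whose value is exactly the transformed family. For semigroups we also cover instantaneous transitions, for terminal payoffs compatible with them.

Our last results concern games with finitely many actions. We determine the closure of the class studied in~\cite{Averboukh}. We also approximate discrete-time games with small stages by continuous-time games on the same states. The comparison in~\cite{SorinVigeral} deals with a fixed operator, and its error bound grows with the number of stages. Here the stages may differ arbitrarily, and the error does not depend on their number.

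Section~\ref{sect:prelim} fixes the notation and the class of games, and Section~\ref{sect:main} states the results. A verification lemma is given in Section~\ref{sect:verif}. The Zachrisson equation is derived in Section~\ref{sect:equation} and solved in Section~\ref{sect:existence}. The games are constructed in Sections~\ref{sect:game} and~\ref{sect:finite}. Section~\ref{sect:examples} contains examples that explain the restrictions in the theorems.

\section{Preliminaries}\label{sect:prelim}

Let $\cS\triangleq\{1,\ldots,d\}$ and $\cS_0\triangleq\cS\cup\{0\}$. The state $0$ is absorbing, and all payoffs vanish there. Accordingly, we set $x_0\triangleq 0$ for every $x\in\rd$. We write $\|\cdot\|$ for the maximum norm and $\one$ for the vector $(1,\ldots,1)\in\rd$. Inequalities between vectors and the operations $\wedge$, $\vee$ are coordinatewise. Put
\[\m(x)\triangleq\max_{j\in\cS_0}x_j .\]
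We call $F:\rd\to\rd$ a \emph{Shapley map} if $\m(F[x]-F[y])\leq\m(x-y)$ for all $x,y$. This holds if and only if $F$ preserves order and is nonexpansive. For a Shapley map,
\begin{equation}\label{eq:max}
x_i-y_i=\m(x-y)\quad\Longrightarrow\quad F[x]_i-x_i\leq F[y]_i-y_i .
\end{equation}

By \emph{obstacles} we mean continuous functions $f_i:[0,T]\to[-\infty,+\infty)$ and $g_i:[0,T]\to(-\infty,+\infty]$, $i\in\cS$, such that $f\leq g$. They determine the projections and the relatively open sets
\[\Pi_t[x]\triangleq f(t)\vee(x\wedge g(t)),\qquad
\Omega_i\triangleq\{(t,x)\in[0,T]\times\rd:\ f_i(t)<x_i<g_i(t)\}.\]

\begin{definition}
A \emph{Markov game with control and stopping} consists of obstacles $f,g$, locally compact separable metric spaces $U,V$, and continuous functions $Q_{i,j}(t,u,v)\geq 0$ and $h(t,i,u,v)$, where $i\in\cS$, $j\in\cS_0\setminus\{i\}$. It is a game \emph{without stopping} if $f\equiv-\infty$ and $g\equiv+\infty$.
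\end{definition}

For such a game we denote
\[L_i(t,u,v;x)\triangleq\sum_{j\in\cS_0\setminus\{i\}}Q_{i,j}(t,u,v)(x_j-x_i)+h(t,i,u,v).\]

The game is played on an interval $[s,t]$ with a terminal payoff $x\in\rd$. Let $X$ be the canonical process on the space of right-continuous paths $[s,t]\to\cS_0$ with finitely many jumps, equipped with its natural filtration. A strategy of the first player is a pair $(\alpha,\tau)$. Here $\alpha$ is a predictable process with values in some compact subset of $U$, and $\tau$ is a stopping time with values in $[s,t]\cup\{\infty\}$ such that $g_{X(\tau)}(\tau)$ is bounded on $\{\tau<\infty\}$. A strategy $(\beta,\sigma)$ of the second player is defined likewise, using $V$ and $f$.

Under any pair of strategies the rates are bounded. Hence, given $X(s)=i$, there is a unique law under which $X$ jumps to $j$ with intensity $Q_{X(r-),j}(r,\alpha(r),\beta(r))$; see~\cite{Jacod}. In particular, there is no explosion. With $\rho\triangleq\tau\wedge\sigma\wedge t$, the first player minimizes and the second one maximizes the expectation of
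\[\int_s^{\rho}h(r,X(r),\alpha(r),\beta(r))\,dr+
\begin{cases}
g_{X(\tau)}(\tau),&\tau\leq\sigma,\ \tau<\infty,\\
f_{X(\sigma)}(\sigma),&\sigma<\tau,\\
x_{X(t)},&\tau=\sigma=\infty.
\end{cases}\]
The upper and lower values are denoted by $\Val^+_{s,t}[x]_i\geq\Val^-_{s,t}[x]_i$. When they agree, we write $\Val_{s,t}[x]_i$.

We call a game \emph{finite} if $U$ and $V$ are finite and the Isaacs condition $\min_u\max_vL_i=\max_v\min_uL_i$ holds for all $i,t,x$. A \emph{finite game with one-side stopping} has, in addition, $f\equiv-\infty$ and a real-valued Lipschitz continuous $g$. Such a game satisfies assumptions (H1)--(H4) of~\cite{Averboukh} on the state space $\cS_0$.

\section{Main results}\label{sect:main}

We consider the following conditions on maps $W_{s,t}:\rd\to\rd$, $0\leq s\leq t\leq T$:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $W_{r,s}\circ W_{s,t}=W_{r,t}$ for $r\leq s\leq t$;
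\item\label{A2} each $W_{s,t}$ is a Shapley map;
\item\label{A3} the function $(s,t)\mapsto W_{s,t}[x]$ is continuous for each $x$;
\item\label{A4} for each $t$ and $i$, the number $W_{t,t}[x]_i$ depends on $x$ only through $x_i$.
\end{enumerate}
A family satisfying \ref{A1}--\ref{A3} is called a \emph{dynamic programming family}. It is jointly continuous in $(s,t,x)$. The functions $s\mapsto W_{s,t}[x]$ are its \emph{trajectories}. If \ref{A4} also holds, we say that the family has \emph{no instantaneous transitions}. In this case $W_{t,t}=\Pi_t$ for uniquely determined obstacles (Lemma~\ref{lm:obstacles}).

\begin{definition}
Two families $W$ and $\widetilde W$ are \emph{equivalent} if there are an increasing homeomorphism $\theta$ of $[0,T]$ and a continuous function $b:[0,T]\to\rd$ such that
\[\widetilde W_{\theta(s),\theta(t)}[x]=W_{s,t}[x+b(t)]-b(s).\]
A family satisfying \ref{A1}--\ref{A4} is \emph{regular} if, for every $i$ and every compact set $K\subset\Omega_i$, there is a constant $C$ such that
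\[|W_{s,t}[x]_i-x_i|\leq C(t-s),\qquad (t,x)\in K,\ 0\leq s\leq t.\]
\end{definition}

Equivalence preserves each of \ref{A1}--\ref{A4}. For a regular family and $(t,x)\in\Omega_i$, put
\[H_i^W(t,x)\triangleq\limsup_{s\uparrow t}\frac{W_{s,t}[x]_i-x_i}{t-s}\quad\text{if }t>0,\qquad H^W_i(0,x)\triangleq0.\]

Given obstacles, a \emph{Hamiltonian} is a collection of locally bounded Borel functions $H_i:\Omega_i\to\mathbb{R}$ such that
\begin{equation}\label{eq:qm}
x_i-y_i=\m(x-y)\quad\Longrightarrow\quad H_i(t,x)\leq H_i(t,y).
\end{equation}
By~\eqref{eq:qm}, $H_i(t,x+\eps\one)$ is nonincreasing in $\eps$. When $f_i(t)<g_i(t)$, we define the boundary value $H_i(t,x)$ as $\lim_{\eps\downarrow0}H_i(t,x+\eps\one)$ if $x_i=f_i(t)$, and as $\lim_{\eps\downarrow0}H_i(t,x-\eps\one)$ if $x_i=g_i(t)$. These limits may be infinite. The next definition is an integral form, with two obstacles, of the one in~\cite{Averboukh}.

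\begin{definition}
A continuous function $\varphi:[0,t]\to\rd$ solves the \emph{Zachrisson equation with unilateral constraints} with the terminal payoff $x$ if
\begin{enumerate}[label=(Z\arabic*)]
\item\label{Z1} $\varphi(t)=\Pi_t[x]$;
\item\label{Z2} $f\leq\varphi\leq g$;
\item\label{Z3} $\varphi_i(a)-\varphi_i(a')\geq\int_a^{a'}H_i(r,\varphi(r))\,dr$ whenever $\varphi_i<g_i$ on $[a,a']$;
\item\label{Z4} $\varphi_i(a)-\varphi_i(a')\leq\int_a^{a'}H_i(r,\varphi(r))\,dr$ whenever $\varphi_i>f_i$ on $[a,a']$.
\end{enumerate}
The integrands in \ref{Z3} and \ref{Z4} are required to be integrable.
\end{definition}

\begin{theorem}\label{th:equation}
Every dynamic programming family with no instantaneous transitions is equivalent to a regular one. If $W$ is regular, then $H^W$ is a Hamiltonian, and $s\mapsto W_{s,t}[x]$ is the unique solution of the corresponding Zachrisson equation with unilateral constraints with the terminal payoff $x$.
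\end{theorem}

\begin{theorem}\label{th:existence}
For any obstacles and any Hamiltonian $H$, there is a regular family $W$ with these obstacles and the following property. For almost every $t$, the equality $H^W_i(t,x)=H_i(t,x)$ holds whenever $(t,x)\in\Omega_i$, $x=\Pi_t[x]$ and $H_i(t,\cdot)$ is continuous at $x$. If all functions $H_i(t,\cdot)$ are continuous, this family is unique.
\end{theorem}

\begin{theorem}\label{th:game}
For every regular family $W$ there is a Markov game with control and stopping such that $\Val_{s,t}[x]=W_{s,t}[x]$ for all $s\leq t$ and $x\in\rd$. Its obstacles are those of $W$. Consequently, every dynamic programming family with no instantaneous transitions is equivalent to the value of such a game.
\end{theorem}

In the time-homogeneous case, neither \ref{A4} nor a change of variables is needed.

\begin{theorem}\label{th:semigroup}
Let $W_t$, $t>0$, be Shapley maps such that $W_{t+s}=W_t\circ W_s$ and $t\mapsto W_t[x]$ is Lebesgue measurable for each $x$. Then the limit $W_0\triangleq\lim_{t\downarrow0}W_t$ exists, and there is a time-homogeneous Markov game without stopping such that
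\[W_t[x]=\Val_{0,t}\bigl[W_0[x]\bigr],\qquad t\geq0,\ x\in\rd .\]
If $W_0$ satisfies \ref{A4}, then the family $W_{s,t}\triangleq W_{t-s}$ is regular. In this case the same game, equipped with the constant obstacles of the family, has $\Val_{0,t}[x]=W_t[x]$ for all $t$ and $x$.
\end{theorem}

In Theorems~\ref{th:game} and~\ref{th:semigroup} both players have $\eps$-optimal feedback strategies. The control sets need not be compact, and we do not assert the Isaacs condition. The remaining results use only finite games.

\begin{theorem}\label{th:approx}
Let $W$ be a dynamic programming family, and let $R,\eps>0$. There is a finite game without stopping such that
\[\bigl\|\Val_{s,t}\bigl[W_{t,t}[x]\bigr]-W_{s,t}[x]\bigr\|\leq\eps,\qquad s\leq t,\ \|x\|\leq R .\]
Moreover, a family of maps is a limit, locally uniform in $(s,t,x)$, of values of finite games with one-side stopping if and only if it satisfies \ref{A1}--\ref{A4} and $W_{t,t}[x]\leq x$ for all $t,x$.
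\end{theorem}

\begin{theorem}\label{th:discrete}
For all $R,\eps>0$ there is $\delta=\delta(d,R,\eps)>0$ with the following property. Let $n$ be arbitrary, let $F_1,\ldots,F_n$ be Shapley maps, and let $B\subset[-R,R]^d$. Suppose that, for every $x\in B$, the recursion $x^{(n)}=x$, $x^{(k-1)}=F_k[x^{(k)}]$ satisfies $\|x^{(k)}-x^{(k-1)}\|\leq\delta$ for all $k$. Then there is a finite game without stopping such that $\|\Val_{0,T}[x]-x^{(0)}\|\leq\eps$ for all $x\in B$.
\end{theorem}

For convex families, Theorem~\ref{th:equation} gives the Bellman equation of a Markov decision process with stopping.

\begin{corollary}
Let $W$ satisfy \ref{A1}--\ref{A4}, and let all functions $x\mapsto W_{s,t}[x]_i$ be convex. Then the Hamiltonian of any equivalent regular family has, on $\Omega_i$, the form
\[H_i(t,x)=\max_{q\geq0}\Bigl[\sum_{j\in\cS_0\setminus\{i\}}q_j(x_j-x_i)-c(t,i,q)\Bigr],\qquad c(t,i,q)\in(-\infty,+\infty].\]
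\end{corollary}
\begin{proof}
Equivalence and upper limits preserve convexity. So $H_i(t,\cdot)$ is a finite convex function on an open convex set, and it is the maximum of its supporting affine functions. By~\eqref{eq:qm}, each subgradient $\xi$ satisfies $\xi_j\geq0$ for $j\in\cS\setminus\{i\}$ and $\sum_{j\in\cS}\xi_j\leq0$. Put $q_j=\xi_j$ for $j\in\cS\setminus\{i\}$ and $q_0=-\sum_{j\in\cS}\xi_j$, and let $c$ be the convex conjugate.
\end{proof}

\section{Suboptimal strategies}\label{sect:verif}

We use the following variant of the verification argument of~\cite{Averboukh}.

\begin{lemma}\label{lm:verif}
Let $\eps\geq0$, and let $\psi:[s,t]\to\rd$ be continuous, with $\psi\geq f$ and $\psi(t)\geq x\wedge g(t)$. Put $N_i\triangleq\{r:\psi_i(r)<g_i(r)-\eps\}$. Suppose that there are bounded Borel functions $\eta_i$, an integrable function $e\geq0$, and a Borel feedback $u(r,i)$ with values in a compact set such that
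\begin{gather}
\psi_i(a)-\psi_i(a')\geq\int_a^{a'}\eta_i(r)\,dr\quad\text{for }[a,a']\subset N_i,\label{eq:v1}\\
L_i(r,u(r,i),v;\psi(r))\leq\eta_i(r)+e(r)\quad\text{for }r\in N_i,\ v\in V.\label{eq:v2}
\end{gather}
Then $\Val^+_{s,t}[x]\leq\psi(s)+\bigl(\eps+\int_s^te\bigr)\one$.

Symmetrically, let $\psi\leq g$, $\psi(t)\leq x\vee f(t)$ and $N_i\triangleq\{r:\psi_i(r)>f_i(r)+\eps\}$. Suppose that~\eqref{eq:v1} holds with the opposite inequality, and that $L_i(r,u,v(r,i);\psi(r))\geq\eta_i(r)-e(r)$ for $r\in N_i$, $u\in U$ and some feedback $v(r,i)$ of the same kind. Then $\Val^-_{s,t}[x]\geq\psi(s)-\bigl(\eps+\int_s^te\bigr)\one$.
\end{lemma}
\begin{proof}
Let the first player use $u(r,X(r-))$ and stop at the first time $r\leq t$ at which $X(r)\neq0$ and $r\notin N_{X(r)}$. If such times exist, there is a first one, since the complement of $N_i$ is closed. Fix any strategy of the second player.

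The final payment is at most $\psi_{X(\rho)}(\rho)+\eps$. If one of the players stops, this follows from the stopping rule or from $f\leq\psi$. If nobody stops and $X(t)=i\neq0$, then $\psi_i(t)<g_i(t)$, and hence $x_i\leq\psi_i(t)$.

Split $\psi_{X(\rho)}(\rho)-\psi_{X(s)}(s)$ into increments over the sojourn intervals and increments at the jumps. Estimate the former by~\eqref{eq:v1}, which extends to the right end of a sojourn by continuity. Replace the latter, in expectation, by their compensator. Then~\eqref{eq:v2} gives
\[\mathbb{E}\Bigl[\psi_{X(\rho)}(\rho)+\int_s^\rho h\,dr\Bigr]\leq\psi_{X(s)}(s)+\int_s^te(r)\,dr .\]
This proves the first assertion. The second one is proved in the same way.
\end{proof}

\section{Derivation of the Zachrisson equation}\label{sect:equation}

In this section $W$ satisfies \ref{A1}--\ref{A4}.

\begin{lemma}\label{lm:obstacles}
There are obstacles such that $W_{t,t}=\Pi_t$.
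\end{lemma}
\begin{proof}
Write $W_{t,t}[x]_i=\pi_{t,i}(x_i)$. The function $\pi_{t,i}$ is continuous, nondecreasing and, by~\ref{A1}, idempotent. Thus it is the projection onto a nonempty closed interval, whose ends we call $f_i(t)$ and $g_i(t)$.

If $g_i(t_0)<y<\infty$, then $\pi_{t,i}(y)<y$ for $t$ near $t_0$. So $g_i(t)=\pi_{t,i}(y)$ is continuous there. If $g_i(t_0)=+\infty$, then $\liminf_{t\to t_0}g_i(t)\geq\pi_{t_0,i}(y)\geq y$ for every $y$. Hence $g_i$ is continuous, and the same argument applies to $f_i$.
\end{proof}

The next lemma takes the place of the determinant in the linear theory.

\begin{lemma}\label{lm:sandwich}
Let $K\subset\rd$ be a nonempty compact set with $\{t_0\}\times K\subset\Omega_i$. Then $t_0$ has a neighborhood $J=[t_1,t_2]$ in $[0,T]$ with $J\times K\subset\Omega_i$, and there are continuous functions $p^\pm:J\to\mathbb{R}$ such that
\begin{equation}\label{eq:sandwich}
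p^+(s)-p^+(t)\leq W_{s,t}[x]_i-x_i\leq p^-(s)-p^-(t),\qquad x\in K,\ s,t\in J,\ s\leq t .
\end{equation}
\end{lemma}
\begin{proof}
Choose $R,a,a'$ and $\gamma>0$ so that $\|x\|\leq R$ and $a\leq x_i\leq a'$ on $K$, while $f_i(t)<a-2\gamma$ and $a'+2\gamma<g_i(t)$ for $t$ near $t_0$. Define $z^\pm\in\rd$ by
\[z_i^+=a'+2\gamma,\qquad z_i^-=a-2\gamma,\qquad z_j^\pm=\mp R\quad(j\in\cS\setminus\{i\}).\]
Put $y^\pm(t)\triangleq W_{t,t_2}[z^\pm]$. By~\ref{A3}, if $J$ is small enough, then $\|y^\pm(t)-\Pi_t[z^\pm]\|\leq\gamma$ on $J$.

Let $x\in K$, $t\in J$ and $\bar x\triangleq\Pi_t[x]$. Then $\bar x_i=x_i$ and $W_{s,t}[\bar x]=W_{s,t}[x]$. For $j\neq i$ we have $\Pi_t[z^+]_j\leq\bar x_j\leq\Pi_t[z^-]_j$. Therefore, for all $j\in\cS_0\setminus\{i\}$,
\[y_i^+(t)-\bar x_i\geq\gamma\geq y_j^+(t)-\bar x_j,\qquad
\bar x_i-y_i^-(t)\geq\gamma\geq\bar x_j-y^-_j(t).\]
Apply~\eqref{eq:max} with $F=W_{s,t}$ to the pairs $(y^+(t),\bar x)$ and $(\bar x,y^-(t))$. Since $W_{s,t}[y^\pm(t)]=y^\pm(s)$, we obtain~\eqref{eq:sandwich} with $p^\pm=y_i^\pm$.
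\end{proof}

\begin{lemma}\label{lm:clock}
The family $W$ is equivalent to a regular family.
\end{lemma}
\begin{proof}
Fix $i$. Call a collection $(J,K,p^+,p^-)$ as in Lemma~\ref{lm:sandwich} a chart. By~\eqref{eq:sandwich}, the function $p^+-p^-$ is nondecreasing.

Let $(\tilde J,\tilde K,\tilde p^+,\tilde p^-)$ be a second chart. We claim that $p^+-\tilde p^+$ has bounded variation on $J\cap\tilde J$. If $K$ and $\tilde K$ have a common point, then~\eqref{eq:sandwich} at this point shows that $p^+-\tilde p^-$ is nondecreasing, and
\[p^+-\tilde p^+=(p^+-\tilde p^-)-(\tilde p^+-\tilde p^-).\]
In general, near each point of $J\cap\tilde J$, compare both charts with a chart for $K\cup\tilde K$.

Now we define the shift. Write the relatively open set $O_i\triangleq\{t:f_i(t)<g_i(t)\}$ as a union of compact intervals $I_1,I_2,\ldots$ with disjoint interiors, locally finite in $O_i$, each contained in the time interval of some chart. Split $I_k$ into finitely many intervals on which the function $p^+$ of that chart oscillates by at most $1/k$. On each of them let $b_i$ be $p^+$ minus its affine interpolant between the endpoints. Outside $O_i$ put $b_i=0$. Since $|b_i|\leq1/k$ on $I_k$, the function $b_i$ is continuous on $[0,T]$. By the claim, for every chart the continuous function $p^+-b_i$ has bounded variation on $J$.

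Next, choose countably many charts, for all states together, so that the relative interiors of their sets $J\times K$ cover each $\Omega_i$. To the $k$-th chart assign the finite atomless measure
\[\mu_k\triangleq d(p^+-p^-)+|d(p^+-b_i)|\]
on its interval $J$. By~\eqref{eq:sandwich}, in this chart
\[\bigl|W_{s,t}[x]_i-x_i-(b_i(s)-b_i(t))\bigr|\leq\mu_k([s,t]).\]
Put $\theta(t)\triangleq c_0t+\sum_kc_k\mu_k([0,t])$, where the constants $c_k>0$ are chosen so that $\theta(T)=T$. Then $\theta$ is an increasing homeomorphism of $[0,T]$, and $\mu_k([s,t])\leq c_k^{-1}(\theta(t)-\theta(s))$.

A compact subset of $\Omega_i$ is covered by the interiors of finitely many charts. Thus the family $\widetilde W$ defined by $\theta$ and $b$ satisfies the regularity estimate when $t-s$ is small. For the other values of $t-s$ the estimate follows from boundedness.
\end{proof}

\begin{lemma}\label{lm:super}
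Let $W$ be regular. Let $\psi:[a,a']\to\rd$ be continuous, with $(r,\psi(r))\in\Omega_i$ for all $r$ and $\psi(s)\geq W_{s,r}[\psi(r)]$ for $s\leq r$. Then $\psi_i$ has bounded variation, and
\[\psi_i(a)-\psi_i(a')\geq-\int_a^{a'}\dot\psi_i(r)\,dr,\qquad-\dot\psi_i(r)\geq H^W_i(r,\psi(r)),\]
the latter at each interior point of differentiability. The same holds with all three inequalities reversed.
\end{lemma}
\begin{proof}
We have $\psi_i(s)-\psi_i(r)\geq W_{s,r}[\psi(r)]_i-\psi_i(r)\geq-C(r-s)$. The first inequality gives the estimate of the derivative. The two together show that $Cr-\psi_i(r)$ is nondecreasing. The increment of a nondecreasing function is at least the integral of its derivative.
\end{proof}

\begin{lemma}\label{lm:comparison}
For any obstacles and any Hamiltonian, if $\varphi$ and $\psi$ satisfy \ref{Z2}--\ref{Z4}, then $\m(\varphi-\psi)$ is nondecreasing in time.
\end{lemma}
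\begin{proof}
Put $w\triangleq\varphi-\psi$ and $M\triangleq\m(w)$. It suffices to argue near a point $r_0$ with $M(r_0)>0$. Let $I\triangleq\{i:w_i(r_0)=M(r_0)\}$. Near $r_0$ we have $M=\max_{i\in I}w_i$ and $f_i\leq\psi_i<\varphi_i\leq g_i$ for $i\in I$. By \ref{Z3} and \ref{Z4}, these $w_i$ have bounded variation there, and
\[dw_i\geq\bigl(H_i(r,\psi(r))-H_i(r,\varphi(r))\bigr)\,dr .\]
At a point where $w_i=M$, condition~\eqref{eq:qm} gives, for small $\eps>0$,
\[H_i(r,\varphi)\leq H_i(r,\varphi-\eps\one)\leq H_i(r,\psi+\eps\one)\leq H_i(r,\psi).\]
So $dw_i\geq0$ on $\{w_i=M\}$. The variation measure of a continuous function of bounded variation vanishes on each of its level sets. Hence $dM=dw_i$ on $\{w_i=M\}$. These sets cover a neighborhood of $r_0$, and so $dM\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equation}]
The first assertion is Lemma~\ref{lm:clock}. Let $W$ be regular and $H=H^W$. The functions $H_i$ are locally bounded. They are Borel because the upper limit may be taken over rational values of $t-s$. Condition~\eqref{eq:qm} follows from~\eqref{eq:max}.

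The trajectory $\varphi(s)=W_{s,t}[x]$ satisfies \ref{Z1} and \ref{Z2} by Lemma~\ref{lm:obstacles} and \ref{A1}. Suppose that $\varphi_i<g_i$ on $[a,a']$. For small $\eps>0$, Lemma~\ref{lm:super} applies to $\varphi+\eps\one$. Hence $\dot\varphi_i$ is integrable and $\varphi_i(a)-\varphi_i(a')\geq-\int_a^{a'}\dot\varphi_i$.

Let $r\in(a,a')$ be a point of differentiability. If $\varphi_i(r)>f_i(r)$, then $-\dot\varphi_i(r)=H_i(r,\varphi(r))$ by the definition of $H$. If $\varphi_i(r)=f_i(r)$, then $-\dot\varphi_i(r)\geq H_i(r,\varphi(r))$ by Lemma~\ref{lm:super} with $\eps\downarrow0$. Also, $H_i(r,\varphi(r))\geq H_i(r,\varphi(r)+\eps\one)$, and the right-hand side is bounded for a fixed small $\eps$. This proves \ref{Z3}, including integrability. Condition \ref{Z4} is symmetric. Uniqueness follows from Lemma~\ref{lm:comparison}.
\end{proof}

\section{Existence of a family with a given Hamiltonian}\label{sect:existence}

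\begin{proof}[Proof of Theorem~\ref{th:existence}]
\emph{Step 1: approximate equations.} In this proof we extend $H_i$ from $\Omega_i$ by $-\infty$ where $x_i\geq g_i(t)$ and by $+\infty$ at the remaining points. This preserves~\eqref{eq:qm}. Truncate $H_i$ at the levels $\pm n$ and convolve it in $x$ with a smooth probability density supported in $\{\|x\|\leq1/n\}$. The resulting $H^n$ is bounded, Borel, Lipschitz continuous in $x$, and satisfies~\eqref{eq:qm}. Let $W^n_{s,t}$ be the backward flow of $\dot\varphi=-H^n(r,\varphi)$. By Lemma~\ref{lm:comparison}, it consists of Shapley maps.

On a fixed compact subset of each of the following sets, we have, for large $n$,
\begin{equation}\label{eq:Hn}
\begin{aligned}
H^n_i&\leq C\ \text{ on }\{x_i>f_i(t)\},&\qquad H_i^n&=-n\ \text{ on }\{x_i>g_i(t)\},\\
H^n_i&\geq-C\ \text{ on }\{x_i<g_i(t)\},& H_i^n&=n\ \text{ on }\{x_i<f_i(t)\}.
\end{aligned}
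\end{equation}
Indeed, near a point with $f_i(t)<x_i\leq g_i(t)$ we may use $H_i(t,x)\leq H_i(t,x-\eps\one)$ and local boundedness on $\Omega_i$. The lower bound is symmetric.

Choose a constant $c$ with $f_i<c$ and $-c<g_i$ everywhere. If $x_i-c=\m(x-c\one)$, then $H_i^n(t,x)\leq H_i^n(t,c\one)\leq C$. So $\m(\varphi-c\one)$ grows backward in time at a rate at most $C$. Together with the symmetric estimate, this shows that $W^n_{s,t}[x]$ is bounded uniformly in $n,s,t$ for bounded $x$.

\emph{Step 2: short time intervals.} Let $s_n\leq t_n$ tend to $t$, and let $x^n\to x$, possibly along a subsequence. We claim that
\begin{equation}\label{eq:layer}
W^n_{s_n,t_n}[x^n]\to\Pi_t[x]\quad\text{if }x=\Pi_t[x]\text{ or }n(t_n-s_n)\to\infty .
\end{equation}
Take $\ell>\Pi_t[x]_i$, so that $\ell>f_i(t)$. If $x_i<\ell$, then by~\eqref{eq:Hn} the $i$-th coordinate does not exceed $\ell+C(t_n-s_n)$ for large $n$. If $x_i\geq\ell$, then $x\neq\Pi_t[x]$ and $g_i(t)<\ell$. In this case the coordinate falls to $\ell$ within time $O(1/n)$ and cannot rise above $\ell$ again. The lower estimate is symmetric, and~\eqref{eq:layer} follows.

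\emph{Step 3: passage to the limit.} Put $Y^n_{s,t}\triangleq W^n_{s,t}\circ\Pi_t$. Let $s_n\to s$, and let $x^n$ be bounded. Every limit point $y$ of $Y^n_{s_n,t_n}[x^n]$ satisfies $y=\Pi_s[y]$. To see this, apply~\eqref{eq:layer}, along a subsequence, on the intervals $[s_n,t_n\wedge(s_n+n^{-1/2})]$.

Applying~\eqref{eq:layer} once more, now to initial points converging to such $y$, we find that the maps $Y^n$ are equicontinuous in $s$ on compact sets. Equicontinuity in $t$ follows from~\eqref{eq:layer} and the estimate
\[\|Y^n_{s,t'}[x]-Y^n_{s,t}[x]\|\leq\|W^n_{t,t'}[\Pi_{t'}[x]]-\Pi_t[x]\|,\qquad s\leq t\leq t'.\]
Hence a subsequence of $Y^n$ converges locally uniformly to a family $W$. It satisfies \ref{A2}--\ref{A4}, $W_{t,t}=\Pi_t$ and $\Pi_s\circ W_{s,t}=W_{s,t}$. The last equality and $Y^n_{r,t}=W^n_{r,s}\circ Y^n_{s,t}$ give \ref{A1}.

If $(t,x)$ ranges over a compact subset of $\Omega_i$, so does $(t,\Pi_t[x])$. By equicontinuity, the trajectories issued from these points stay for a fixed time in a compact subset of $\Omega_i$. There $|H^n_i|\leq C$. Thus $W$ is regular.

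\emph{Step 4: the Hamiltonian.} Let $t>0$, $(t,x)\in\Omega_i$ and $x=\Pi_t[x]$. Arbitrarily close to $x$ there are $y^\pm\in\mathbb{Q}^d$ such that $i$ is the only maximizing index in $\cS_0$ of both $y^+-x$ and $x-y^-$. This property persists for points near $x$. Therefore~\eqref{eq:qm} gives, for $s$ close to $t$,
\[\int_s^tH_i(r,y^+)\,dr\leq W_{s,t}[x]_i-x_i\leq\int_s^tH_i(r,y^-)\,dr .\]
Apply the Lebesgue differentiation theorem to the countably many functions $H_i(\cdot,y)$, $y\in\mathbb{Q}^d$. For $t$ outside a fixed null set, we obtain $H_i(t,y^+)\leq H^W_i(t,x)\leq H_i(t,y^-)$. Letting $y^\pm\to x$ proves the equality at continuity points.

Finally, $H_i^W(t,x)=H_i^W(t,\Pi_t[x])$ for every regular family. So, if all $H_i(t,\cdot)$ are continuous, $H^W(t,\cdot)$ is determined for almost every $t$. By Theorem~\ref{th:equation}, this determines $W$.
\end{proof}

\section{Construction of the game}\label{sect:game}

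In the game below each player announces a payoff vector. This device is familiar from the minimax representations of Lipschitz Hamiltonians~\cite{ES} and of one-step operators~\cite{Kolokoltsov}. Since our Hamiltonians may be discontinuous, we group the announcements into compact sets and accept a small error on each pair of sets.

Let $H_i$ be extended real-valued functions that satisfy~\eqref{eq:qm} on their domains. An \emph{upper arc} for the state $i$ is a triple $(Z,\psi,\eta)$, where $Z\subset\mathbb{R}$ is nonempty and compact, $\psi:Z\to\rd$ is continuous, $\eta:Z\to\mathbb{R}$ is bounded and Borel, and $H_i(r,\psi(r))\leq\eta(r)$ for all $r\in Z$. A \emph{lower arc} satisfies the opposite inequality.

\begin{lemma}\label{lm:game}
For each $i$, let at most countable lists of upper and lower arcs be given, either both nonempty or both empty. There are control sets $U,V$ and continuous data $Q,h$ with the following property. For each listed upper arc for $i$ and each $\eps>0$, there are a Borel function $u:Z\to U$ with values in a compact set and a function $e\geq0$ such that $\int_Ze\leq\eps$ and
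\[L_i(r,u(r),v;\psi(r))\leq\eta(r)+e(r),\qquad r\in Z,\ v\in V .\]
The symmetric assertion holds for the lower arcs and the second player. If $H$ does not depend on time, $Q$ and $h$ can be chosen independent of time.
\end{lemma}
\begin{proof}
Consider an upper arc with $|\eta|\leq C$ and an integer $k\geq1$. By Lusin's theorem, $\eta$ is continuous on a compact set $Z_k\subset Z$ with $|Z\setminus Z_k|\leq1/k$. We call the compact set
\[\{(r,\psi(r),\eta(r)):r\in Z_k\}\cup\{(r,\psi(r),C):r\in Z\}\]
an upper block of index $k$. Its points $(r,z,p)$ satisfy $p\geq H_i(r,z)$. Lower blocks are defined in the same way, with $-C$ in place of $C$. Their points $(r',z',p')$ satisfy $p'\leq H_i(r',z')$.

Let $U_i$ and $V_i$ be the disjoint topological sums of the upper and the lower blocks for $i$. If the lists are empty, take singletons and zero data in state $i$. Put $U\triangleq\prod_iU_i$ and $V\triangleq\prod_iV_i$. In state $i$ only the components $u_i=(r,z,p)$ and $v_i=(r',z',p')$ will matter.

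Let $\kappa=0$ if $H$ does not depend on time, and $\kappa=1$ otherwise. Define
\[\Delta_j\triangleq(z'_j-z_j)-(z'_i-z_i),\qquad D\triangleq\kappa|r-r'|+\sum_{j\in\cS_0}(\Delta_j^+)^2 .\]
If $D=0$, then $z_i'-z_i=\m(z'-z)$, and~\eqref{eq:qm} gives $p'\leq p$. Fix an upper block and a lower block of index $k$. On the compact part of their product where $p'-p\geq1/k$, the continuous function $D$ is positive. Hence there is a constant $\Lambda\geq 0$, depending on the two blocks, such that
\[p'-p\leq\Lambda D+1/k\]
on the whole product. On this product set
\[Q_{i,j}\triangleq\Lambda\Delta_j^+,\qquad
h(t,i,u,v)\triangleq p+\kappa\Lambda|t-r|-\sum_{j\neq i}Q_{i,j}(z_j-z_i).\]
These data are continuous. By construction,
\[L_i(r,u,v;z)=p,\qquad L_i(r',u,v;z')=p+\Lambda D\geq p'-1/k .\]

To follow an arc, a player selects from its block of index $k$ the point $(r,\psi(r),\eta(r))$ if $r\in Z_k$, and the point $(r,\psi(r),\pm C)$ otherwise. The other components of the control are kept fixed. The required inequality holds with $e=1/k$ on $Z_k$ and $e=2C+1/k$ on $Z\setminus Z_k$. Since $\int_Ze\leq(2C+|Z|)/k$, it remains to take $k$ large.
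\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:game}]
Let $H=H^W$. Consider the countably many triples $(t',x',\eps)$, where $t'\in(\mathbb{Q}\cap[0,T])\cup\{T\}$, $x'\in\mathbb{Q}^d$ and $\eps>0$ is rational. For each of them put $\varphi(r)\triangleq W_{r,t'}[x']$ and $\psi^\pm\triangleq\varphi\pm\eps\one$. Define the compact sets
\[Z_i^+\triangleq\{r\in[0,t']:\psi^+_i(r)\leq g_i(r)-\eps\},\qquad
Z_i^-\triangleq\{r\in[0,t']:\psi^-_i(r)\geq f_i(r)+\eps\}.\]
Since $f\leq\varphi\leq g$, the graph of $\psi^\pm$ over $Z^\pm_i$ is a compact subset of $\Omega_i$. So $\eta_i^\pm(r)\triangleq H_i(r,\psi^\pm(r))$ is bounded on $Z_i^\pm$.

List the triples $(Z_i^\pm,\psi^\pm,\eta_i^\pm)$ with $Z^\pm_i\neq\varnothing$ as upper and lower arcs. If $\Omega_i=\varnothing$, both lists for $i$ are empty. Otherwise, add to each list an arc consisting of one point of the graph of $H_i$. Take the data given by Lemma~\ref{lm:game} and the obstacles of $W$.

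Fix $s\leq t$, $x\in\rd$ and a rational $\eps>0$. By continuity, there is a triple with $t'\geq t$ and $\|\varphi(t)-\Pi_t[x]\|\leq\eps$. Then $\|\varphi(s)-W_{s,t}[x]\|\leq\eps$. We have $\psi^+\geq f$ and $\psi^+(t)\geq\Pi_t[x]\geq x\wedge g(t)$.

The sets $N_i$ of Lemma~\ref{lm:verif} for $\psi^+$ lie in $Z_i^+$. Condition~\eqref{eq:v1} holds by Lemma~\ref{lm:super}. Condition~\eqref{eq:v2} holds with $\int e\leq\eps$ by Lemma~\ref{lm:game}, applied with the accuracy $\eps/d$ in each state. Hence $\Val^+_{s,t}[x]\leq W_{s,t}[x]+4\eps\one$. In the same way, $\psi^-$ gives $\Val^-_{s,t}[x]\geq W_{s,t}[x]-4\eps\one$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:semigroup}]
\emph{Step 1: continuity.} We use a classical averaging argument. Put $\varphi(t)=W_t[x]$. For $r>0$, the distance $\|\varphi(t+r)-\varphi(t)\|$ is nonincreasing in $t$. So, for $t\geq2a>0$,
\[\|\varphi(t+r)-\varphi(t)\|\wedge1\leq\frac1a\int_a^{2a}\|\varphi(\xi+r)-\varphi(\xi)\|\wedge1\,d\xi .\]
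The right-hand side tends to $0$ as $r\downarrow0$, because translation is continuous in measure. Thus $\varphi$ is continuous on $(0,\infty)$. It is bounded near $0$, since $\|\varphi(t)-\varphi(t+1)\|\leq\|x-W_1[x]\|$.

By the Arzel\`a--Ascoli theorem, the maps $W_t$, $0<t\leq1$, form a relatively compact set. Each limit map $P$ as $t\downarrow0$ satisfies $P\circ W_t=W_t\circ P=W_t$. For two limit maps $P,P'$, this gives $P\circ P'=P'$ and $P\circ P'=P$. So $W_0$ exists, and $W_{t-s}$ is a dynamic programming family.

\emph{Step 2: Lipschitz approximations of trajectories.} We use inf-convolution in time, as in the theory of viscosity solutions. Let $\varphi(t)=W_t[x']$ and $\eps>0$. Choose $\gamma>0$ so that $\|\varphi(t+r)-\varphi(t)\|\leq\eps$ for $0\leq r\leq2\gamma$ and $t\geq0$. By nonexpansiveness, it is enough to ensure this for $t=0$. Put $\lambda\triangleq2\eps/\gamma$ and
\[\psi^+_i(t)\triangleq2\eps+\min_{|r|\leq\gamma}\bigl[\varphi_i(t+\gamma+r)+\lambda|r|\bigr],\qquad t\geq0 .\]
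Then $\varphi+\eps\one\leq\psi^+\leq\varphi+3\eps\one$. The minimum is attained with $|r|\leq\gamma/2$, so $\psi^+$ is Lipschitz continuous with the constant $\lambda$. For every $\xi\geq0$ and $|r|\leq\gamma$,
\[W_\xi[\psi^+(t)]\leq\varphi(t+\xi+\gamma+r)+(2\eps+\lambda|r|)\one .\]
Minimizing over $r$ in each coordinate gives $W_\xi[\psi^+(t)]\leq\psi^+(t+\xi)$.

Define $H_i(x)\triangleq\limsup_{\xi\downarrow0}(W_\xi[x]_i-x_i)/\xi\in[-\infty,+\infty]$ on all of $\rd$. By~\eqref{eq:max}, it satisfies~\eqref{eq:qm}. Let $\eta^+_i$ be the derivative of $\psi_i^+$ where it exists, and $\lambda$ elsewhere. Then $H_i(\psi^+(t))\leq\eta_i^+(t)$ for all $t$. So $([0,k],\psi^+,\eta_i^+)$ is an upper arc for each integer $k\geq 1$. Sup-convolution gives lower arcs with $\varphi-3\eps\one\leq\psi^-\leq\varphi-\eps\one$.

\emph{Step 3: the game.} Apply Lemma~\ref{lm:game} to these arcs for rational $x'$ and $\eps$. The resulting data do not depend on time. Given $x$, $t$ and a rational $\eps>0$, choose a rational $x'$ with $\|x-x'\|\leq\eps$. Then $\psi^-(0)\leq W_0[x]\leq\psi^+(0)$ and $\|\psi^\pm(t)-W_t[x]\|\leq4\eps$.

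Apply Lemma~\ref{lm:verif}, with zero stopping tolerance, to $r\mapsto\psi^\pm(t-r)$ and $r\mapsto\eta_i^\pm(t-r)$. Condition~\eqref{eq:v1} holds with equality, and we may take $\int e\leq\eps$. It follows that $\|\Val^\pm_{0,t}[W_0[x]]-W_t[x]\|\leq5\eps$ in the game without stopping.

\emph{Step 4: the case of \ref{A4}.} Now $W_0$ is the projection determined by constant obstacles. We have $\psi^+\geq f$, $\psi^-\leq g$ and $x\wedge g\leq W_0[x]\leq x\vee f$. So Step~3 applies equally to the game with these obstacles and the terminal payoff $x$.

It remains to prove regularity. Let $K$ be a compact subset of $\{f_i<x_i<g_i\}$, and take $z^-$ as in the proof of Lemma~\ref{lm:sandwich}. Construct $\psi^+$ for $x'=z^-$ and a sufficiently small $\eps$. As in that proof, $i$ is then a maximizing index of $W_0[x]-\psi^+(0)$ for all $x\in K$. By~\eqref{eq:max},
\[W_\xi[x]_i-x_i\leq W_\xi[\psi^+(0)]_i-\psi^+_i(0)\leq\lambda\xi .\]
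The lower estimate is obtained from $z^+$ and $\psi^-$.
\end{proof}

\section{Approximation by finite games}\label{sect:finite}

We first record what is known about a finite game. Put $H_i\triangleq\min_u\max_vL_i$. This Hamiltonian is Lipschitz continuous in $x$. Without stopping, the Zachrisson equation is an ODE. With one-side stopping, it has a solution by the existence theorem of~\cite{Averboukh}, and the solution is Lipschitz continuous, uniformly for bounded terminal payoffs. (The terminal value there is $g(t)$, but the construction uses only that it is bounded and does not exceed $g(t)$.) By Lemma~\ref{lm:verif}, the solution is the value. Lemma~\ref{lm:comparison} and the Lipschitz bound show that the value satisfies \ref{A1}--\ref{A4}, with $\Val_{t,t}[x]=x\wedge g(t)$.

Without \ref{A4}, there may be no change of variables that gives trajectories bounded variation (Example~\ref{ex:instant}). Instead, we straighten finitely many trajectories simultaneously. The decomposition into types used below is analogous to the one in tropical convexity~\cite{DS}.

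\begin{lemma}\label{lm:straight}
Let $A$ be a set of $N$ elements. Let $\mathbf{x}^k=(x^{k,a})_{a\in A}\in(\rd)^A$, $k=0,\ldots,n$, be such that $\|x^{k+1,a}-x^{k,a}\|\leq\delta$ and $\m(x^{k,a}-x^{k,c})$ is nondecreasing in $k$ for all $a,c\in A$. On any nondegenerate compact time interval there is a continuous piecewise affine path $(y^a)_{a\in A}$ from $\mathbf{x}^0$ to $\mathbf{x}^n$, lying in the convex hull of the $\mathbf{x}^k$, such that
\begin{equation}\label{eq:almost}
\frac{d}{dr}\m(y^a(r)-y^c(r))\geq-e(r)\quad\text{a.e. for all }a,c\in A,
\end{equation}
where $e\geq0$ and $\int e\leq2\delta(d+1)^{N^2}$.
\end{lemma}
\begin{proof}
The type of a point $(x^a)_{a\in A}$ is the map that assigns to each pair $(a,c)$ the least maximizing index in $\cS_0$ of $x^a-x^c$. There are at most $(d+1)^{N^2}$ types. On a segment whose ends have the same type, all functions $\m(x^a-x^c)$ are affine.

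Move along a segment from $\mathbf{x}^0$ to the last $\mathbf{x}^k$ of the same type. All these functions are nondecreasing along this segment. If $k<n$, move along the segment to $\mathbf{x}^{k+1}$ and repeat the procedure from there. No type is used twice, so there are at most $(d+1)^{N^2}$ moves of the second kind. Let $e$ be zero on moves of the first kind. On a move of the second kind, let $e$ be $2\delta$ divided by its duration.
\end{proof}

\begin{lemma}\label{lm:finite}
Let $y^a:[0,t_a]\to\rd$, $a\in A$, be finitely many continuous piecewise affine functions. Suppose that~\eqref{eq:almost} holds on $[0,t_a\wedge t_c]$, where $e\geq0$ and $\int_0^Te<\eps$. Then there is a finite game without stopping such that
\[\|\Val_{s,t}[y^a(t)]-y^a(s)\|\leq\eps,\qquad a\in A,\ s\leq t\leq t_a .\]
This remains true if the first player may stop with a Lipschitz continuous payoff $g$ such that $g\geq y^a$ on $[0,t_a]$ for all $a$.
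\end{lemma}
\begin{proof}
Let $C$ bound all slopes. Put $\eta^a\triangleq-\dot y^a$ on $[0,t_a]$, using one-sided derivatives at the corners. After $t_a$, keep $y^a$ constant and put $\eta^a\triangleq C\one$. For $\Lambda>0$ define
\begin{equation}\label{eq:HLambda}
H_i(r,x)\triangleq\min_{a\in A}\Bigl[\eta^a_i(r)+\Lambda\bigl(\m(x-y^a(r))-(x_i-y^a_i(r))\bigr)\Bigr].
\end{equation}
For $r\leq t_c$ we have $-C\leq H_i(r,y^c(r))\leq\eta_i^c(r)$. As $\Lambda\to\infty$, this quantity tends to the minimum of $\eta^a_i(r)$ over those $a$ for which $w\triangleq y^c-y^a$ satisfies $w_i(r)=\m(w(r))$.

Consider such an $a$. If $r>t_a$, then $\eta_i^a(r)\geq\eta_i^c(r)$. If $r<t_a$, then, apart from a null set of times,
\[\eta^a_i(r)-\eta_i^c(r)=\dot w_i(r)=\frac{d}{dr}\m(w(r))\geq-e(r).\]
By dominated convergence, for large $\Lambda$,
\begin{equation}\label{eq:defect}
\int_0^{t_c}\|H(r,y^c(r))+\dot y^c(r)\|\,dr<\eps,\qquad c\in A .
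\end{equation}
Fix such a $\Lambda$. Replace the functions $\eta^a$ in~\eqref{eq:HLambda} by continuous functions $\hat\eta^a$, so close to them in $L^1$ that~\eqref{eq:defect} still holds.

Let $U=A$, and let $V$ be the set of maps $A\to\cS_0$. In state $i$, under the controls $a$ and $v$, put $j=v(a)$. The chain jumps to $j$ at the rate $\Lambda$ if $j\neq i$, and it makes no other jumps. The running cost is $\hat\eta_i^a(r)-\Lambda(y_j^a(r)-y_i^a(r))$. Then
\[L_i(r,a,v;x)=\hat\eta^a_i(r)+\Lambda\bigl((x_j-y^a_j(r))-(x_i-y^a_i(r))\bigr).\]
A single map $v$ maximizes this expression for all $a$. So the Isaacs condition holds, and the Hamiltonian of the game is $H$. Apply both parts of Lemma~\ref{lm:verif} to $\psi=y^c$, with zero stopping tolerance, with $\eta=-\dot y^c$ and with Borel saddle point controls. The integrand in~\eqref{eq:defect} serves as the error function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
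We prove the estimates with a fixed multiple of $\eps$. Let $E$ be a finite $\eps$-net in $[-R,R]^d$. Choose a partition $0=t_0<\ldots<t_l=T$ so fine that $\|W_{s,t}[x]-W_{s',t'}[x]\|\leq\eps$ whenever $\|x\|\leq R$ and $|s-s'|$, $|t-t'|$ do not exceed its mesh. For $a=(k,z)\in\{1,\ldots,l\}\times E$ put $t_a\triangleq t_k$ and $\varphi^a(r)\triangleq W_{r,t_k}[z]$.

By \ref{A1} and \ref{A2}, the functions $\m(\varphi^a-\varphi^c)$ are nondecreasing. On each interval of the partition, sample the trajectories defined there and apply Lemma~\ref{lm:straight}. Since their number is already fixed, a sufficiently fine sampling gives $\int e<\eps/l$ on each interval. Concatenating, we obtain piecewise affine functions $y^a$ with $\|y^a-\varphi^a\|\leq\eps$. Take the game given by Lemma~\ref{lm:finite}.

Let $\|x\|\leq R$ and $t\in[t_{k-1},t_k]$. Choose $a=(k,z)$ with $\|x-z\|\leq\eps$. Then $\|y^a(s)-W_{s,t}[x]\|\leq3\eps$ for all $s\leq t$. Since the value is nonexpansive,
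\[\bigl\|\Val_{s,t}[W_{t,t}[x]]-W_{s,t}[x]\bigr\|\leq7\eps .\]
This proves the first assertion.

The conditions in the second assertion hold for values of finite games with one-side stopping, and they pass to locally uniform limits. Conversely, suppose that they hold for $W$. By Lemma~\ref{lm:obstacles}, $W_{t,t}[x]=x\wedge g(t)$. Let $M\geq R$ bound all $\varphi^a$. Choose a Lipschitz continuous $\hat g$ with
\[(g_i\wedge M)+\eps\leq\hat g_i\leq(g_i\wedge M)+2\eps .\]
Then $\hat g\geq y^a$, so the estimate above also holds in the game with the stopping payoff $\hat g$. In this game $\Val_{s,t}[x]=\Val_{s,t}[x\wedge\hat g(t)]$. Moreover, $\|x\wedge\hat g(t)-W_{t,t}[x]\|\leq2\eps$ for $\|x\|\leq R$. Hence $\|\Val_{s,t}[x]-W_{s,t}[x]\|\leq9\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:discrete}]
Put $N\triangleq\lceil6R/\eps\rceil^d$ and $\delta\triangleq\eps(d+1)^{-N^2}/7$. The set $B$, which we may assume nonempty, contains an $\eps/3$-net of at most $N$ points. The recursions issued from these points satisfy the assumptions of Lemma~\ref{lm:straight}. It gives paths on $[0,T]$ with $\int e<\eps/3$. Lemma~\ref{lm:finite} then gives a finite game whose error on the net is at most $\eps/3$. Both $\Val_{0,T}$ and $F_1\circ\cdots\circ F_n$ are nonexpansive, so the error on $B$ is at most $\eps$.
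\end{proof}

\section{Examples}\label{sect:examples}

Below, $\omega$ is a continuous nowhere differentiable function on $[0,T]$.

\begin{example}
Theorem~\ref{th:equation} needs both the shift and the clock. Let $d=1$, let $\nu$ be a Cantor function on $[0,T]$, and put
\[W_{s,t}[x]=\omega(s)+\exp(\nu(s)-\nu(t))\,(x-\omega(t)).\]
A regular family with infinite obstacles has Lipschitz continuous trajectories. Here the trajectory $\omega$ has unbounded variation in every clock. The difference of two distinct trajectories is a nonzero multiple of $\exp\nu$. It is unaffected by shifts and is not absolutely continuous.
\end{example}

\begin{example}\label{ex:instant}
Without \ref{A4}, no shift and clock need give trajectories of bounded variation, even in the region where $W_{t,t}$ is the identity. Let $d=2$ and $W_{s,t}[x]_2=x_2$. If $x_2\leq0$, let $W_{s,t}[x]_1$ be the projection of $x_1$ onto $[x_2,0]$. If $x_2\geq0$, project $x_1$ onto $[0,x_2]$ and run it backward from $t$ to $s$ with the increments of $\omega$, reflecting at the ends of this interval.

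The two-sided reflection map~\cite{KLRS} is monotone in the initial point and in both barriers, and it commutes with their common translation. The two definitions agree at $x_2=0$. Hence \ref{A1}--\ref{A3} hold. The first coordinate of a trajectory is constant in $\{x_2<x_1<0\}$, while locally it differs from $\omega$ by a constant in $\{0<x_1<x_2\}$. The difference of two such trajectories has unbounded variation, and this property is preserved by equivalence.
\end{example}

\begin{example}
Let $d=2$ and $c\in[-1,1]$. Define a semigroup $W^c$ by letting the two coordinates approach each other with unit speeds and, after they meet, move together with the velocity $c$. The maps $W^c_t$ are continuous and piecewise affine, with stochastic Jacobian matrices, so they are Shapley maps.

The Hamiltonians of these semigroups differ only on the diagonal, where they are discontinuous. Thus uniqueness in Theorem~\ref{th:existence} can fail without continuity. Moreover, $W^c_0$ is the identity, which rules out stopping, while $W^c_t$ is not injective for $t>0$. The value of a game without stopping that has compact control sets and satisfies the Isaacs condition is the flow of a Lipschitz ODE, and hence injective. So such games do not suffice in Theorems~\ref{th:game} and~\ref{th:semigroup}.
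\end{example}

\begin{example}
In the first part of Theorem~\ref{th:approx}, the terminal payoff $W_{t,t}[x]$ cannot be replaced by $x$. Let $B=[-1,1]^2$ and $B'=(4,-4)+B$. Let $P$ be the identity on $B$, and let it send $(4+y_1,-4+y_2)\in B'$ to $(y_2,y_1)$. For $x\in B$ and $y\in B'$, both $\m(x-y)$ and $\m(y-x)$ are at least $2$. So $P$ satisfies the defining inequality of a Shapley map on $B\cup B'$.

Extend the coordinates of $P$ by $x\mapsto\min_{y\in B\cup B'}\bigl(P[y]_i+\m(x-y)\bigr)$, and compose the result with the projection onto $B$. This gives an idempotent Shapley map, that is, a constant dynamic programming family. Its Brouwer degree on the interior of $B'$ at the point $0$ is $-1$. The value maps of finite games without stopping are orientation-preserving homeomorphisms, so they cannot converge to it uniformly on $B'$. The same map shows that Theorem~\ref{th:discrete} fails without the bound on the steps.
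\end{example}

\end{document}
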